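# An Approximation Scheme for Multiway Cheeger Cuts under Growth of the 1-Laplacian Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on the graph 1-Laplacian search for a Cheeger cut from many random initial guesses, with no bound on how many are needed. In this paper, we construct initial guesses that admit such a bound. Let $h_j$ be the $j$-way Cheeger constant, which is at least the $j$-th min-max eigenvalue of the 1-Laplacian. Suppose that $h_j\ge h_k\,g(j)$ for $j>k$, where $g$ is a fixed positive nondecreasing function with $\sum_j 1/(jg(j))<\infty$. We prove that the $k$-way Cheeger problem on a graph with $m$ edges can then be solved within a factor $1+\varepsilon$ in randomized time $f(k,g,\varepsilon)\,\mathrm{poly}(m)$. The case $k=2$ is the Cheeger cut. The hypothesis holds, for example, for cubic crystals with bounded bond strengths in every fixed dimension. The underlying sampling theorem fails at the growth rate $\log j$. If $g(j)$ is a multiple of $(\log j)^3$ and some optimal solution has all sets but one of ratio at most $(1-\varepsilon)h_k$, the method finds an exact optimum. Without the last assumption the exact problem is NP-hard.

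**AMS subject classifications:** 05C85, 68W25, 65K10

**Key words:** Cheeger cuts, multiway Cheeger constants, 1-Laplacian of graphs, random initial guesses, approximation schemes.

## 1. Introduction

Clustering a data set and cleaving a crystal lead to the same problem: find large sets of vertices with few edges leaving them. The Cheeger cut minimizes the ratio of the number of cut edges to the volume of the smaller side. More generally, the $k$-way Cheeger constant $h_k$ is the least number for which there are $k$ disjoint sets, each with ratio at most $h_k$.

Chang [9] proved that $h_2$ is the second eigenvalue of the graph 1-Laplacian. This exact continuous formulation is non-convex. It has been treated by the inverse power method [16], by cell descent [10], and recently by an alternating direction method of multipliers (ADMM) due to Zhu [24]. Zhu starts the iteration from many random vectors and keeps the best cut. This finds the optimum on his small test graphs, and he names three-dimensional crystals as a motivation. The question left open is how the initial guesses should be drawn, and how many are needed, when the graph is large.

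For general graphs, the standard polynomial-time guarantee is a factor $O(\sqrt{\log n})$ [6], with bicriteria extensions to $k$ sets [20]. A recent preprint reports that the closely related uniform sparsest cut is NP-hard to approximate within any constant [22]. Two general conditions are known to give a factor $1+\varepsilon$ for two-way cuts in time exponential in a parameter $r$.

- The first is that the $r$-th eigenvalue of the linear normalized Laplacian is at least a multiple of $h_2/\varepsilon$ [14]; see also [2, 3].
- The second, due to Arora, Ge and Sinop [4], is that sets of about $n/r$ vertices have ratio larger than the optimum by a factor $C(\varepsilon)\sqrt{\log n\log r}$.

On a three-dimensional lattice with bounded bond strengths, these conditions require $r\gtrsim n^{1/2}$ and $r\gtrsim(\log n)^{3/2}$, respectively. Neither gives polynomial time.

In this paper, we bound the number of initial guesses in terms of the higher Cheeger constants themselves. For a connected graph with $n$ vertices and $m$ edges, and for $r\ge2$, put

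$$\tau_r=\sum_{j=1}^{n}\frac{1}{j\,\max\{h_j,h_r\}}.\tag{1.1}$$

Let $r$ be the least integer with $h_k\tau_r\le10^{-8}\varepsilon/k$. Our main result, Theorem 4.1, gives a randomized algorithm that finds $k$ disjoint sets of ratio at most $(1+\varepsilon)h_k$ in time

$$\exp\!\big(O(k^3r\varepsilon^{-2}\log(kr/\varepsilon))\big)\,\mathrm{poly}(m).\tag{1.2}$$

The algorithm does not need to know $r$. For fixed $k$ and $\varepsilon$, the number $r$ is bounded independently of the graph size as soon as $h_j/h_k$ is at least a fixed multiple of $(\log j)^{1+\alpha}$ for some $\alpha>0$. The Weyl-type growth $j^{1/q}$ of a $q$-dimensional body is far more than enough. No embedding is used, and nothing is assumed about the sizes of the optimal sets. Our condition complements those of [4, 14]: if $h_j$ stops growing at $j=r$, then (1.1) contains a factor $\log n$ and their conditions can be better.

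Under growth $(\log j)^3$, Theorem 4.2 also computes $h_k$ exactly, provided only one of the optimal sets is close to attaining the maximum ratio.

The main step is Theorem 3.1. It shows that, at every volume scale, almost all vertices can spread their mass simultaneously with congestion $O(\tau_r)$. Any set of small ratio is then close to a level set of a combination of a bounded number of the resulting functions, and one convex 1-Laplacian problem repairs its boundary.

Several ideas come from earlier work. Routing a flow in order to enumerate approximate cuts appears in [4]. Our flow problem is dual to a spreading metric problem [12]. We analyze it by region growing [19] with the doubly exponential scales of Seymour [23]; Anand [1] has recently used greedy region growing to obtain refined flow-cut gaps. Guessing a small sample of the optimal set goes back to [5], and repairing a cut by a flow computation to [2].

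Section 2 fixes the notation. Section 3 presents the algorithm and its sub-problems, and Section 4 proves the two main theorems. Examples and limitations are given in Section 5, and Section 6 concludes.

## 2. Review of multiway Cheeger cuts and 1-Laplacian for graphs

Let $G=(V,E)$ be a connected, undirected and unweighted graph with $n\ge2$ vertices and $m$ edges. There are no loops. Parallel edges are allowed and represent integer bond strengths. Write $d_i$ for the degrees, $D=\mathrm{diag}(d_i)$, and $B$ for the $m\times n$ incidence matrix. The set of edges between $S$ and $T$ is $E(S,T)$, and

$$\partial S=E(S,S^c),\qquad \mathrm{Vol}(S)=\sum_{i\in S}d_i,\qquad \phi(S)=\frac{|\partial S|}{\mathrm{Vol}(S)}\in[0,1].$$

The $k$-way Cheeger constant [18] is

$$h_k=\min_{S_1,\dots,S_k}\ \max_{1\le i\le k}\phi(S_i),\tag{2.1}$$

where the sets are nonempty and pairwise disjoint. They need not cover $V$. For $2\le k\le n$ one has $1/m\le h_k\le1$. We put $h_j=\infty$ for $j>n$, so that $\tau_r=0$ for $r>n$.

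The number $h_2$ is the Cheeger constant. Given two disjoint sets of ratio at most $\lambda$, the one of smaller volume defines a cut of Cheeger value at most $\lambda$.

The 1-Laplacian $\Delta_1x=B^T\mathrm{Sgn}(Bx)$ is the subdifferential of $I(x)=\|Bx\|_1$. Let $\mu_j$ be its min-max eigenvalues, and let $\lambda_j$ be the eigenvalues of $D^{-1}B^TB$, both in increasing order.

**Theorem 2.1** ([9, 11, 18]). *One has $\mu_2=h_2$. For $1\le j\le n$, one has $\mu_j\le h_j$ and $\lambda_j\le2h_j$.*

Thus every lower bound on $h_j$ assumed below follows from the same lower bound on $\mu_j$.

We use three standard facts. First, by (2.1), fewer than $j$ members of any family of disjoint nonempty sets have ratio below $h_j$. Second,

$$|\partial(S\cup T)|+|\partial(S\cap T)|\le|\partial S|+|\partial T|,\tag{2.2}$$

$$|\partial(S\setminus T)|+|\partial(T\setminus S)|\le|\partial S|+|\partial T|.\tag{2.3}$$

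Third, a cut function with nonnegative capacities plus a linear function has a smallest minimizer, which one maximum flow computes. The minimum of $\phi$ over the nonempty subsets of a given set can also be found in polynomial time [13].

## 3. A multi-start algorithm for finding Cheeger cuts

The algorithm has three ingredients.

**The flow.** For an integer $r\ge2$ and a volume $v>0$, consider the following linear program. Its variables are $t$ and, for every vertex $a$, a number $u_a\ge0$ and vectors $p_a\in\mathbb R^n$, $z_a\in\mathbb R^m$:

$$
\begin{aligned}
\min\quad & t\\
\text{s.t.}\quad & B^Tz_a=(1-u_a)\mathbf e_a-Dp_a,\quad 0\le p_a\le 1/v\quad(a\in V),\\
&\sum_a d_a|z_a(e)|\le t\quad(e\in E),\qquad \sum_a d_au_a\le16rv.
\end{aligned}\tag{3.1}
$$

Denote its value by $t(r,v)$, and write $p_a(X)=\sum_{i\in X}d_ip_a(i)$. Summing the entries of the first constraint gives $p_a(V)=1-u_a$. Thus $a$ withholds a fraction $u_a$ of its mass and spreads the rest with density at most $1/v$.

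**The initial guess.** Let $s\ge1$ be a volume scale, and let $\eta\le1/6$ with $1/\eta$ an integer. Take $(u,p)$ from an optimal solution of (3.1) with $v=\eta s/(16r)$. Take $u'$ from an optimal solution with $v=2s/\eta$. Set

$$Y=\Big\{i:\sum_a d_au'_a\,p_a(i)\ge\eta\Big\},\qquad M=\frac{256r}{\eta^2},\qquad \omega=\frac12\Big(\frac{\eta^2}{32r}\Big)^{M}.$$

Make $M$ independent draws. Each is blank with probability $1/2$. Otherwise it is a vertex of $Y$ chosen proportionally to its degree, or blank if $Y$ is empty. The initial guess and its level set are

$$x^0(a)=\frac{2s}{M}\sum_{\text{non-blank draws } i}p_a(i),\qquad Q=\{a:x^0(a)>1/2\}.\tag{3.2}$$

**The cut.** For $Q\subset V$ and $\theta>0$, let $\mathrm{Cut}(Q,\theta)$ be the smallest minimizer of

$$|\partial T|+\theta\,\mathrm{Vol}(T\triangle Q),\qquad T\subset V.\tag{3.3}$$

This is the set form of the convex problem $\min_x I(x)+\theta\sum_id_i|x_i-\mathbf 1_Q(i)|$, the graph version of the model in [8].

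We assume throughout that $2\le k\le n$ and that $1/\varepsilon\ge2$ is an integer.

---

**Algorithm 3.1** Multi-start method for the $k$-way Cheeger problem.

1. Set $\eta=\varepsilon/(256k)$. The scales are the powers of two in $[1,2m]$. Let $\theta$ be the largest power of two not exceeding $1/m$.
2. Find the least $r\ge2$ for which $t(r,\eta s/(16r))$ and $t(r,2s/\eta)$ are at most $2\eta/\theta$ for every scale $s$.
3. For every $k$-tuple of scales, repeat the following $\lceil5\omega^{-k}\rceil$ times.
   - Draw $Q_1,\dots,Q_k$ independently by (3.2) at these scales.
   - Compute $A_i=\mathrm{Cut}\big(Q_i\setminus\bigcup_{j<i}Q_j,\ \theta\big)$ for each $i$.
   - If all $A_i$ are nonempty, record them with the value $\max_i\phi(A_i)$.
4. If the best value recorded so far is at most $\theta/2$, return the corresponding sets. Otherwise double $\theta$ and go to Step 2.

---

We now study the three ingredients in turn.

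### 3.1. The sub-problem for the flow

Take the inner product of the first constraint in (3.1) with $\mathbf 1_X$. The right side becomes $p_a(X^c)$ if $a\in X$, and $-p_a(X)$ otherwise. The left side has absolute value at most $\sum_{e\in\partial X}|z_a(e)|$. Hence every feasible solution satisfies

$$\sum_{a\in X}d_ap_a(X^c)+\sum_{a\notin X}d_ap_a(X)\le t|\partial X|.\tag{3.4}$$

Since $p_a(X)\le\mathrm{Vol}(X)/v$, it also satisfies

$$\sum_{a\in X}d_a(1-u_a)\le\frac{\mathrm{Vol}(X)^2}{v}+t|\partial X|.\tag{3.5}$$

We bound $t(r,v)$ by duality. Given edge lengths $\ell_e\ge0$, let $\mathrm{dist}$ be the shortest-path distance and $\mathcal B(a,y)=\{i:\mathrm{dist}(a,i)\le y\}$.

**Lemma 3.1.** *Let $Z\subset V$ be nonempty and $\rho>0$. Assume that $\mathrm{Vol}(\mathcal B(a,\rho))\le\mathrm{Vol}(Z)/(8r)$ for all $a\in Z$. Let $\Lambda$ be the total length of the edges with an endpoint within distance $\rho$ of $Z$. Then*

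$$\rho\,\mathrm{Vol}(Z)\le576\,\tau_r\Lambda.$$

*Proof.* The assumption gives $n\ge8r$. It also gives $\Lambda>0$, since otherwise these balls would equal $V$ by connectivity.

*Scales.* Put $R_1=r$, $R_2=8r$, and $R_{l+1}=R_l^2$ for $l\ge2$. Let $L\ge2$ be the last index with $R_L\le n$, and set

$$\sigma_l=\sum_{l'=l}^{L}\frac1{h_{R_{l'}}}.$$

For $l=1,2$, the terms of (1.1) with $j\le R_l$ show that $(\log R_l)/h_{R_l}\le\tau_r$. For $3\le l\le L$,

$$\frac{\log R_l}{h_{R_l}}\le2\sum_{j=R_{l-1}}^{R_l-1}\frac1{jh_j}.$$

Since $\sum_{l'\le l}\log R_{l'}\le2\log R_l$, it follows that

$$\sum_{l=1}^L\sigma_l\log R_l\le2\sum_{l=1}^L\frac{\log R_l}{h_{R_l}}\le8\tau_r.$$

Define radii by $y_L=0$ and $y_{l-1}=y_l+\rho\sigma_l(\log R_l)/(8\tau_r)$. Then $y_0\le\rho$.

*Weights.* Call $a\in Z$ a center if $d_a\ge\mathrm{Vol}(Z)/(4n)$. The centers carry at least $3/4$ of $\mathrm{Vol}(Z)$. For $U\subset V$, a center $a\in U$, and $0\le y\le\rho$, put

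$$w_U(a,y)=\frac{\mathrm{Vol}(\mathcal B(a,y)\cap U\cap Z)}{\mathrm{Vol}(Z)}+\frac1\Lambda\sum_{e\subset U}\min\{\ell_e,(y-\mathrm{dist}(a,e))_+\},$$

where $\mathrm{dist}(a,e)$ is the distance to the nearer endpoint of $e$. This weight is at most 2 and is nondecreasing in $y$ and in $U$. For all but finitely many $y$, its derivative is at least $|E(P,U\setminus P)|/\Lambda$, where $P=\mathcal B(a,y)\cap U$.

*Removing pieces.* Start with $U=V$. While $U$ contains a center, take the smallest $l\in\{1,\dots,L\}$ for which some center $a\in U$ satisfies

$$w_U(a,y_l)\ge1/R_{l+2}.$$

The index $L$ always qualifies, because $R_{L+2}>n^2\ge4n$. On $[y_l,y_{l-1}]$, the logarithm of $w_U(a,\cdot)$ increases by at most $\log(2R_{l+2})\le9\log R_l$. So for some $y$ in this interval, the piece $P=\mathcal B(a,y)\cap U$ satisfies

$$|E(P,U\setminus P)|\le\frac{72\,\tau_r\Lambda}{\rho\,\sigma_l}\,w_U(a,y).\tag{3.6}$$

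Give $P$ the class $l$ and the weight $w_U(a,y)$, and remove it from $U$. The pieces have three properties.

- Their classes never decrease in time, because $w_U$ decreases with $U$.
- Their weights sum to at most 2. Indeed, an edge that contributes to a weight loses an endpoint and never contributes again.
- A piece of class $l$ has $\mathrm{Vol}(P\cap Z)\le\mathrm{Vol}(Z)/R_{l+1}$. For $l=1$ this is the assumption. For $l\ge2$ it holds because the index $l-1$ did not qualify.

*Counting.* Let $w_l$ be the total weight of class $l$, and let $\zeta_l$ be the fraction of $\mathrm{Vol}(Z)$ that this class covers. Fewer than $R_l$ of its pieces have ratio below $h_{R_l}$. On the other hand, each boundary edge of a piece is counted in (3.6) for that piece or for an earlier one, and it borders at most two pieces. Therefore

$$h_{R_l}\Big(\zeta_l-\frac{R_l}{R_{l+1}}\Big)\mathrm{Vol}(Z)\le\sum_{P\text{ of class }l}|\partial P|\le\frac{144\,\tau_r\Lambda}{\rho}\sum_{l'\le l}\frac{w_{l'}}{\sigma_{l'}}.$$

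Divide by $h_{R_l}$ and sum over $l$. We have $\sum_l\zeta_l\ge3/4$, $\sum_lR_l/R_{l+1}\le1/4$, and $\sum_lw_l\le2$. This gives $\mathrm{Vol}(Z)/2\le288\,\tau_r\Lambda/\rho$. $\square$

**Theorem 3.1.** *For all $r\ge2$ and $v>0$, the program (3.1) is feasible and $t(r,v)\le C_0\tau_r$, where $C_0=14000$.*

*Proof.* If $v>\mathrm{Vol}(V)$, take $u\equiv1$, $p=0$, $z=0$. Assume $v\le\mathrm{Vol}(V)$. By linear programming duality, it suffices to prove the following. For all lengths $\ell\ge0$ and all $\beta\ge0$, some $(u,p,z)$ satisfies the first line of constraints and

$$\sum_ad_a\Big(\sum_e\ell_e|z_a(e)|+\beta u_a\Big)\le C_0\tau_r\sum_e\ell_e+16rv\beta.\tag{3.7}$$

Let $\rho(a)$ be the least radius with $\mathrm{Vol}(\mathcal B(a,\rho(a)))\ge v$, and put $f(a)=\min\{\rho(a),\beta\}$. By the triangle inequality, $f$ is 1-Lipschitz.

If $\rho(a)\le\beta$, set $u_a=0$, take $p_a$ constant on $\mathcal B(a,\rho(a))$ and zero elsewhere, and route along shortest paths. Otherwise set $u_a=1$, $p_a=0$, $z_a=0$. The left side of (3.7) is then at most

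$$\sum_ad_af(a)\le\sum_{j\ge0}\beta_j\mathrm{Vol}(Z_j),\qquad \beta_j=2^{-j}\beta,\quad Z_j=\{a:\beta_j/2<f(a)\le\beta_j\}.$$

The indices with $\mathrm{Vol}(Z_j)<8rv$ contribute at most $16rv\beta$.

For any other index, the balls of radius $\beta_j/4$ around points of $Z_j$ have volume below $v$. Lemma 3.1 then gives $\beta_j\mathrm{Vol}(Z_j)\le2304\,\tau_r\Lambda_j$, where $\Lambda_j$ is the corresponding total length. Every edge counted in $\Lambda_j$ has an endpoint at which $f\in(\beta_j/4,5\beta_j/4]$. A vertex has this property for at most three values of $j$. Hence $\sum_j\Lambda_j\le6\sum_e\ell_e$, and (3.7) follows. $\square$

### 3.2. The initial guess

The two programs behind (3.2) have different roles. The one with small $v$ expresses a set of small ratio as an average of bounded functions. The one with large $v$ locates that set, even if it is a tiny part of the graph.

**Theorem 3.2.** *Suppose both programs behind (3.2) have value at most $t$. Let $S$ be any set with $s\le\mathrm{Vol}(S)<2s$ and $t\phi(S)\le\eta$. Then, with probability at least $\omega$,*

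$$\mathrm{Vol}(Q\triangle S)\le32\eta\,\mathrm{Vol}(S).$$

*Proof.* Since $p_a(V)\le1$, the definition of $Y$ gives

$$\mathrm{Vol}(Y)\le\frac1\eta\sum_ad_au'_a\le\frac{32rs}{\eta^2}.\tag{3.8}$$

Applying (3.5) to $u'$ gives $\sum_{a\in S}d_a(1-u'_a)\le2\eta\mathrm{Vol}(S)$. The definition of $Y$ also gives $\sum_ad_au'_ap_a(S\setminus Y)\le\eta\mathrm{Vol}(S)$. Together they imply

$$\sum_{a\in S}d_ap_a(S\setminus Y)\le3\eta\mathrm{Vol}(S).$$

Put $\bar x(a)=p_a(S\cap Y)$. For $a\notin S$ we have $\bar x(a)\le p_a(S)$. For $a\in S$ we have

$$1-\bar x(a)=u_a+p_a(S^c)+p_a(S\setminus Y).$$

Using (3.4) and $\sum_ad_au_a\le\eta s$, we obtain

$$\sum_ad_a|\bar x(a)-\mathbf 1_S(a)|\le5\eta\mathrm{Vol}(S).\tag{3.9}$$

In particular, $\sum_ad_a\bar x(a)\le2\mathrm{Vol}(S)$.

Consider first an ideal law, in which each draw equals $i\in S\cap Y$ with probability $d_i/(2s)$ and is otherwise blank. Under this law $x^0(a)$ has mean $\bar x(a)$. Since $p_a\le16r/(\eta s)$, its variance is at most

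$$\frac{2s}{M}\sum_{i\in S\cap Y}d_ip_a(i)^2\le\frac{32r}{M\eta}\,\bar x(a)=\frac\eta8\,\bar x(a).$$

By Markov's inequality, with probability at least $1/2$,

$$\sum_ad_a(x^0(a)-\bar x(a))^2\le\frac\eta2\mathrm{Vol}(S).\tag{3.10}$$

If $a\in Q\triangle S$, then $|\bar x(a)-\mathbf 1_S(a)|\ge1/4$ or $|x^0(a)-\bar x(a)|\ge1/4$. Thus (3.9) and (3.10) give $\mathrm{Vol}(Q\triangle S)\le(20+8)\eta\mathrm{Vol}(S)$.

Finally, by (3.8), every outcome of a single draw has actual probability at least $\eta^2/(32r)$ times its ideal probability. So (3.10) holds with actual probability at least $\omega$. $\square$

### 3.3. The sub-problem for the cut

The set $Q$ may have a very large boundary. Problem (3.3) repairs this, and it also keeps different sets apart.

**Lemma 3.2.** *For any $Q_1,\dots,Q_k$, the sets $A_i=\mathrm{Cut}(Q_i\setminus\bigcup_{j<i}Q_j,\theta)$ are pairwise disjoint.*

*Suppose moreover that $S_1,\dots,S_k$ are disjoint nonempty sets of nondecreasing volume, that $\mathrm{Vol}(Q_i\triangle S_i)\le32\eta\mathrm{Vol}(S_i)$ for all $i$, and that*

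$$\max_i\phi(S_i)+64k\eta\theta\le\alpha<\theta.$$

*Then each $A_i$ is nonempty, $\phi(A_i)\le\alpha$, and $\mathrm{Vol}(A_i\triangle S_i)\le(\alpha/\theta)\mathrm{Vol}(S_i)$.*

*Proof.* Write $Q'_i=Q_i\setminus\bigcup_{j<i}Q_j$. For $i\ne j$, remove $A_i\cap A_j$ from both $A_i$ and $A_j$. By (2.3), the sum of the two boundaries does not increase. The sum of the two volume terms in (3.3) does not increase either, because no vertex lies in both $Q'_i$ and $Q'_j$. Hence $A_i\setminus A_j$ is also a minimizer for $Q_i'$. Since $A_i$ is the smallest minimizer, $A_i\cap A_j=\emptyset$.

For $j<i$ we have $Q_j\cap S_i\subset Q_j\setminus S_j$. The ordering of the volumes therefore gives $\mathrm{Vol}(Q'_i\triangle S_i)\le32k\eta\mathrm{Vol}(S_i)$. Compare $A_i$ with $S_i$ in (3.3) and use the triangle inequality:

$$|\partial A_i|+\theta\mathrm{Vol}(A_i\triangle S_i)\le|\partial S_i|+2\theta\mathrm{Vol}(Q'_i\triangle S_i)\le\alpha\mathrm{Vol}(S_i).$$

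This proves the volume bound, which implies $A_i\ne\emptyset$. Since $\theta>\alpha$, it also gives

$$|\partial A_i|\le\alpha\big(\mathrm{Vol}(S_i)-\mathrm{Vol}(A_i\triangle S_i)\big)\le\alpha\mathrm{Vol}(A_i).\qquad\square$$

## 4. Convergence analysis

### 4.1. The approximation scheme

**Theorem 4.1.** *Let $G$ be any connected graph, and let $r\ge2$ be the least integer with*

$$h_k\tau_r\le10^{-8}\,\varepsilon/k.$$

*With probability at least $0.99$, Algorithm 3.1 stops within the time (1.2) and returns $k$ disjoint nonempty sets of ratio at most $(1+\varepsilon)h_k$. The degree of the polynomial in (1.2) is an absolute constant.*

*Proof.* Let $\theta^*$ be the power of two in $[2h_k,4h_k)$. Recorded sets are disjoint by Lemma 3.2, so every recorded value is at least $h_k$. Hence the algorithm does not stop before the round $\theta^*$.

For $\theta\le2\theta^*$ we have

$$C_0\tau_r\le\frac{\eta}{4h_k}\le\frac{2\eta}{\theta}.$$

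By Theorem 3.1, Step 2 selects an integer at most $r$ in all these rounds.

Let $S_1,\dots,S_k$ attain (2.1), ordered by volume. Consider the round $\theta^*$ and the scales with $s_i\le\mathrm{Vol}(S_i)<2s_i$. The programs have value at most $t=2\eta/\theta^*$, so $t\phi(S_i)\le\eta$. By Theorem 3.2 and independence, one repetition gives

$$\mathrm{Vol}(Q_i\triangle S_i)\le32\eta\mathrm{Vol}(S_i)\quad\text{for all }i$$

with probability at least $\omega^{-k}$. So some repetition does so with probability at least $1-e^{-5}>0.99$.

For that repetition, Lemma 3.2 applies with $\alpha=(1+\varepsilon)h_k$, because $64k\eta\theta^*\le\varepsilon h_k$ and $\alpha<2h_k\le\theta^*$. A value at most $\alpha$ is recorded, and the algorithm stops by the round $2\theta^*$.

There are $O(\log m)$ rounds. Each solves polynomially many linear programs and considers at most $(2+\log_2m)^k\le k^{O(k)}m$ tuples of scales. Finally, $\log\omega^{-k}=O(kM\log(r/\eta))$ with $M=O(k^2r/\varepsilon^2)$. This gives (1.2). $\square$

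**Corollary 4.1.** *Let $g$ be positive and nondecreasing, with $\sum_{j>k}1/(jg(j))<\infty$. On graphs satisfying*

$$h_j\ge h_k\,g(j)\qquad\text{for all }j>k,\tag{4.1}$$

*the time bound in Theorem 4.1 is $f(k,g,\varepsilon)\,\mathrm{poly}(m)$. If $g(j)=j^{1/q}/K$ with $q,K\ge1$, then*

$$r=O_q\big((Kk/\varepsilon)^q\log^q(Kk/\varepsilon)\big).$$

*Proof.* For $r>k$,

$$h_k\tau_r\le\sum_{j=1}^\infty\frac1{j\,g(\max\{j,r\})}.\tag{4.2}$$

Summability forces $g(r)\to\infty$, so the right side tends to zero by dominated convergence. For the power law it is $O_q(Kr^{-1/q}\log r)$. $\square$

Every graph satisfies such a condition for a natural choice of the number of clusters. If $k$ minimizes $h_j/(\log j)^2$ over $2\le j\le n$, then (4.1) holds with $g(j)=(\log j/\log k)^2$. For this $k$, which may be large, the running time is $f(k,\varepsilon)\,\mathrm{poly}(m)$.

### 4.2. Exact multiway cuts in the absence of ties

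Call a nonempty set $S$ *$\lambda$-minimal* if $\phi(S)=\lambda$ and no nonempty subset of $S$ has smaller ratio. By (2.2), such a set satisfies, for every $W\subset V$,

$$|\partial(W\cup S)|-|\partial W|\le|\partial S|-|\partial(S\cap W)|\le\lambda\mathrm{Vol}(S\setminus W).\tag{4.3}$$

We shall enlarge a set that contains most of $S$ until it contains all of $S$. The procedure repeatedly raises the capacities of the current boundary edges. It was suggested by the weak inverse mean curvature flow [17].

Given $A\subset V$ and an integer $N\ge1$, put $W_{-1}=A$. For $i=0,\dots,N$, let $W_i$ minimize

$$F_i(T)=N|\partial T|+\sum_{l=0}^{i-1}|\partial T\cap\partial W_l|+\mathrm{Vol}(T)\qquad\text{over }T\supset W_{i-1}.$$

Each step is a minimum cut computation.

**Lemma 4.1.** *One has $\mathrm{Vol}(W_N\setminus A)\le3N|\partial A|$. If $S$ is $\lambda$-minimal, $N\lambda\le1$, and $X_i=S\setminus W_i$, then there are numbers $\Phi_i$ with*

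$$\mathrm{Vol}(X_i)\le\Phi_i\le3\mathrm{Vol}(X_i),\qquad \Phi_{i+1}\le\Phi_i-\tfrac12\big(|\partial X_i|-\lambda\mathrm{Vol}(X_i)\big).$$

*Proof.* Put $\Psi_i=F_i(W_i)-\mathrm{Vol}(A)$, so that $\Psi_i\ge N|\partial W_i|+\mathrm{Vol}(W_i\setminus A)$. Comparing each minimizer with the preceding set gives $\Psi_0\le N|\partial A|$ and

$$\Psi_{i+1}\le\Psi_i+|\partial W_i|\le(1+1/N)\Psi_i.$$

The first claim follows.

Let $\Gamma_i=F_i(W_i\cup S)-F_i(W_i)\ge0$. For $T\supset W_l$ we have $|\partial T\cap\partial W_l|=|E(W_l,T^c)|$, which is nonincreasing in $T$. So (4.3) gives $\Gamma_i\le2\mathrm{Vol}(X_i)$. The same identity gives

$$\Gamma_{i+1}=F_i(W_{i+1}\cup S)-F_i(W_{i+1})-|E(W_i,X_{i+1})|.$$

The function $F_i$ is submodular. Apply this to $W_{i+1}$ and $W_i\cup S$. Their intersection contains $W_i$, so its value is at least $F_i(W_i)$. Hence

$$\Gamma_{i+1}\le\Gamma_i-|E(W_i,X_{i+1})|\le\Gamma_i-|E(W_i,X_i)|+\mathrm{Vol}(X_i\setminus X_{i+1}).$$

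Thus $\Phi_i=\Gamma_i+\mathrm{Vol}(X_i)$ decreases by at least $|E(W_i,X_i)|$. Finally, (4.3) with $W=W_i$ reads $|\partial X_i|-2|E(W_i,X_i)|\le\lambda\mathrm{Vol}(X_i)$. $\square$

Progress is slow only when $X_i$ has small ratio. Theorem 3.1 lets us absorb all such sets in advance.

**Lemma 4.2.** *Let $\lambda=h_k$, and assume $h_j\ge\lambda(\log j)^3/K$ for $j>k$. For every $\gamma\in(0,1)$ there is $\delta=\delta(k,K,\gamma)\in(0,1)$ with the following property. Given $\lambda$, a set $A$, and an integer $1\le s\le2m$ with $|\partial A|\le\lambda s$, one can compute in polynomial time a set $W\supset A$ such that*

- *$\mathrm{Vol}(W\setminus A)\le7\gamma s$;*
- *$W$ contains every $\lambda$-minimal set $S$ with $\mathrm{Vol}(S\setminus A)\le\delta s$.*

*Proof.* Put $s_j=2^{-j}s$, $r_j=\lfloor2^{j/2}\rfloor$, and $\psi_j=\lambda\lceil j^{3/2}\rceil$. By (4.2), $\lambda\tau_{r_j}=O(K/j^2)$ once $r_j>k$. Choose $j_0\ge2$, depending only on $k,K,\gamma$, so that

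$$C_0\tau_{r_j}\psi_j\le\frac1{16}\quad(j\ge j_0),\qquad\sum_{j\ge j_0}\frac{13}{\psi_j}\le\frac\gamma\lambda.\tag{4.4}$$

For each $j\ge j_0$ with $s_j\ge1$, solve (3.1) with $r=r_j$ and $v=16s_j$. Set

$$U_j=\{a:u_a\ge1/2\},\qquad T_j=\mathrm{Cut}(U_j,4\psi_j).$$

Then $\mathrm{Vol}(U_j)\le512\cdot2^{-j/2}s$. Comparison with the empty set in (3.3) gives $|\partial T_j|\le4\psi_j\mathrm{Vol}(U_j)$ and $\mathrm{Vol}(T_j)\le2\mathrm{Vol}(U_j)$. Both bounds are summable in $j$. After increasing $j_0$ in terms of $\gamma$, the set $A^*=A\cup\bigcup_jT_j$ therefore satisfies

$$\mathrm{Vol}(A^*\setminus A)\le\gamma s,\qquad|\partial A^*|\le2\lambda s.$$

We claim that for $j\ge j_0$,

$$\emptyset\ne X\subset V\setminus A^*,\quad\mathrm{Vol}(X)\le s_j\quad\Longrightarrow\quad\phi(X)>\psi_j.\tag{4.5}$$

Suppose instead that $\phi(X)\le\psi_j$. By (3.5), Theorem 3.1 and (4.4), we get $\sum_{a\in X}d_a(1-u_a)\le\mathrm{Vol}(X)/8$. So at least $3/4$ of the volume of $X$ lies in $U_j$. Adding $X$ to $T_j$ changes the objective (3.3) by at most $|\partial X|-2\psi_j\mathrm{Vol}(X)<0$, a contradiction.

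Set $\delta=2^{-j_0}/3$ and $N=\lfloor\gamma/\lambda\rfloor$, and let $S$ be as in the statement. If $N=0$, then $\psi_{j_0}>1$ by (4.4). Since $\phi\le1$, (4.5) forces $S\subset A^*$, and we take $W=A^*$.

Otherwise apply Lemma 4.1 to $A^*$ and take $W=W_N$. Then $\mathrm{Vol}(W\setminus A^*)\le6\gamma s$ and $\Phi_0\le s_{j_0}$. If $X_i\ne\emptyset$ and $\Phi_i\in(s_{j+1},s_j]$, then (4.5) gives $2\lambda\le\psi_j<\phi(X_i)\le1$. Consequently,

$$\Phi_{i+1}\le(1-\psi_j/12)\,\Phi_i.$$

So at most $13/\psi_j$ indices with $X_i\neq\emptyset$ have $\Phi_i$ in this interval. By (4.4), fewer than $N+1$ of the nested sets $X_0,\dots,X_N$ are nonempty. Hence $S\subset W$. $\square$

**Theorem 4.2.** *Assume that $h_j\ge h_k(\log j)^3/K$ for $j>k$. Assume also that, in some optimal solution of (2.1), all sets but one have ratio at most $(1-\varepsilon)h_k$. Given $k,K,\varepsilon$, an exact optimal solution can be found with probability at least $0.99$ in time $f(k,K,\varepsilon)\,\mathrm{poly}(m)$.*

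*Proof.* There are $O(m^2)$ possible values of $h_k$. We try all of them and keep the best disjoint tuple produced, so we may assume that $\lambda=h_k$ is known.

Let $S_1,\dots,S_{k-1}$ be the sets of ratio at most $(1-\varepsilon)\lambda$, ordered by volume, and let $S$ be the remaining set. Then $S$ is $\lambda$-minimal, since a subset of smaller ratio would improve the optimum.

Put $\gamma=\varepsilon/28$ and take $\delta$ from Lemma 4.2. Let $\theta=2\lambda/\delta$ and $\eta=1/\lceil256k/(\varepsilon\delta)\rceil$. By (4.2), some $r$ depending only on $k,K,\varepsilon$ satisfies $C_0\tau_r\lambda\le\eta$.

Run Step 3 of Algorithm 3.1 with these parameters and with $k-1$ sets. Use Theorems 3.1 and 3.2, and Lemma 3.2 with $\alpha=(1-\varepsilon/2)\lambda$. With probability at least $0.99$, some repetition produces disjoint nonempty sets $A_1,\dots,A_{k-1}$ with

$$\phi(A_i)\le(1-\varepsilon/2)\lambda,\qquad\mathrm{Vol}(A_i\triangle S_i)\le\tfrac\delta2\mathrm{Vol}(S_i).$$

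The second inequality implies $\mathrm{Vol}(S\cap A_i)\le\delta\mathrm{Vol}(A_i)$. We carry out the remaining steps for every repetition and analyze this one.

Apply Lemma 4.2 to $A=A_i^c$ with $s=\mathrm{Vol}(A_i)$, and let $W$ be the intersection of the $k-1$ resulting sets. Then $S\subset W$ and $\mathrm{Vol}(W\cap A_i)\le7\gamma\mathrm{Vol}(A_i)$.

Let $T$ minimize $\phi$ over the nonempty subsets of $W$. Then $\phi(T)\le\lambda$. By (2.3) and the minimality of $T$,

$$|\partial(A_i\setminus T)|\le|\partial A_i|+\phi(T)\mathrm{Vol}(T\cap A_i)\le(1-\varepsilon/4)\lambda\mathrm{Vol}(A_i).$$

Also $\mathrm{Vol}(A_i\setminus T)\ge(1-\varepsilon/4)\mathrm{Vol}(A_i)$. Thus $A_1\setminus T,\dots,A_{k-1}\setminus T,T$ are disjoint nonempty sets of ratio at most $h_k$. $\square$

## 5. Examples

### 5.1. Crystals and point clouds

Let $\Omega\subset\mathbb R^q$, $q\ge2$, be a connected Lipschitz domain that is the interior of a finite union of unit lattice cubes. Divide each cube into $L^q$ cells, with $L\ge2$. Suppose that $V$ is partitioned into nonempty sets $V_c$, one for each cell $c$, and that for some $\kappa\ge1$:

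1. The volumes of the sets $V_c$ differ by at most a factor $\kappa$.
2. If $c,c'$ share a face and $X\subset U=V_c\cup V_{c'}$, then $\kappa|E(X,U\setminus X)|\ge\min\{\mathrm{Vol}(X),\mathrm{Vol}(U\setminus X)\}$.
3. Every edge joins cells at distance at most $\kappa/L$.

**Proposition 5.1.** *If in addition $n\le\kappa L^{q'}$ for some $q'\ge q$, then (4.1) holds with $g(j)=j^{1/q'}/(Ck)$, where $C$ depends only on $\Omega$ and $\kappa$.*

*Proof.* Let $b=\mathrm{Vol}(V)/L^q$, which is comparable to the volume of every $V_c$. Let $X$ be nonempty with $\mathrm{Vol}(X)\le\mathrm{Vol}(V)/2$, and mark the cells in which $X$ has more than half of the volume.

By conditions 1 and 2, the set $X$ differs from the union of the marked sets $V_c$ by volume at most $C|\partial X|$. For the same reason, at most $C|\partial X|/b$ faces separate marked from unmarked cells. The relative isoperimetric inequality in $\Omega$ gives

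$$\mathrm{Vol}(X)\le C|\partial X|+Cb\,(|\partial X|/b)^{q/(q-1)}.$$

Among $j\ge2$ disjoint sets, one has volume at most $\mathrm{Vol}(V)/j$. Hence $h_j\ge C^{-1}\min\{1,j^{1/q}/L\}$. For $j\le n$ this is at least $j^{1/q'}/(CL)$, after enlarging $C$.

If $k\le L$, cutting one unit cube into $k$ slabs gives $h_k\le Ck/L$ by conditions 1 and 3. If $k>L$, the same bound follows from $h_k\le1$. $\square$

The proposition covers the cubic lattice in $\Omega$ with arbitrary bond strengths in a fixed range $\{1,\dots,w\}$. Its conclusion persists after adding $O(L^{q-1})$ arbitrary long-range edges that keep the degrees bounded, since both estimates change only by constant factors. In dimension three, a cut within a factor $1+\varepsilon$ of the Cheeger constant is therefore found in time $\exp(O(\varepsilon^{-5}\log^4(1/\varepsilon)))\,\mathrm{poly}(n)$.

It also covers random geometric graphs, whose Cheeger cuts are studied in [21]. Take $n$ independent points in $\Omega$ with density bounded above and away from zero. Join two points at distance at most $\rho_n$, where $(\log n/n)^{1/q}\ll\rho_n\le n^{-\alpha}$ for a fixed $\alpha>0$. With $L=\lceil2\sqrt q/\rho_n\rceil$, any two cells sharing a face span a clique. By Chernoff's bound, every cell contains $\Theta(n/L^q)$ points with probability tending to one. Conditions 1–3 follow, with $q'=\max\{q,1/\alpha\}$.

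### 5.2. The hypercube

Under (4.1), Theorems 3.1 and 3.2 show that one initial guess at the right scale approximates any prescribed optimal set with probability independent of $n$. This holds already when $g(j)$ is of order $\log j\,(\log\log j)^2$. It fails at order $\log j$.

Indeed, the $N$-dimensional hypercube satisfies $|\partial X|\ge|X|\log_2(2^N/|X|)$ [15]. Hence $h_2=1/N$ and $h_j\ge h_2\log_2j$. The half-cubes $S_i=\{x:x_i=1\}$ are Cheeger sets, and $\mathrm{Vol}(S_i\triangle S_j)=\mathrm{Vol}(S_i)$ for $i\ne j$. So for any random set $Q$, the events $\mathrm{Vol}(Q\triangle S_i)<\mathrm{Vol}(S_i)/2$ are disjoint. One of them has probability at most $1/N$.

### 5.3. Ties

The second assumption of Theorem 4.2 cannot be removed unless NP has randomized polynomial-time algorithms.

**Proposition 5.2.** *Computing $h_2$ is NP-hard on graphs that satisfy $h_j\ge h_2\,j^{1/2}/16$ for all $j\ge3$.*

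*Proof.* Minimum bisection is NP-hard on 3-regular graphs [7]. Let $H$ be such a graph on $b\ge12$ vertices. Add two disjoint cliques of size $N=b^2$, and join every vertex of $H$ to every clique vertex. Then $N^2\le\mathrm{Vol}(V)/2\le2N^2$. One clique together with half of $H$ shows that $h_2\le2/b\le4n^{-1/2}$.

If $x$ has sum zero on each clique, then

$$\|Bx\|_2^2\ge(N+b)\sum_{i\notin H}x_i^2+2N\sum_{i\in H}x_i^2\ge\tfrac12\,x^TDx.$$

Hence $\lambda_3\ge1/2$, and $h_3\ge1/4$ by Theorem 2.1. The growth condition follows.

The function $|\partial T|-h_2\min\{\mathrm{Vol}(T),\mathrm{Vol}(T^c)\}$ is nonnegative and vanishes at a Cheeger cut. Suppose such a cut splits a clique, with $1\le j\le N/2$ vertices on the minority side. Moving them across changes this function by at most $-jN/2+jb+2jNh_2<0$, which is impossible.

The two cliques lie on opposite sides, since every nonempty subset of $H$ has ratio at least $2N/(2N+3)$. So the cut consists of $bN$ joining edges and a cut of $H$, and $h_2\ge1/(2b)$.

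If the cut of $H$ were unequal, moving one vertex of $H$ to the smaller side would change the function by at most $3-h_2(2N+3)<0$. Thus $H$ is bisected, and $h_2\mathrm{Vol}(V)/2-bN$ is its minimum bisection width. $\square$

## 6. Conclusion

We have shown that a multi-start method for the 1-Laplacian can carry a global guarantee. The initial guesses are drawn from the solutions of two linear programs, and each guess is followed by a convex problem. For each choice of scales, the number of guesses depends on the graph only through the sum (1.1). This gives an efficient approximation scheme for the Cheeger cut and its $k$-way versions under the growth condition (4.1). With somewhat faster growth and no near-tie, it gives the exact optimum.

The results are theoretical. The constants are far too large for direct use, and we have not analyzed the ADMM iteration of [24] itself. It remains open whether an approximation scheme exists at the growth rate $\log j$, where our sampling statement fails, and whether the program (3.1) can be replaced by a computation in nearly linear time.
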